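# A Short Proof of the Error Bound for Sheet Metal Nesting

Claude

*Autonomous unpublished manuscript*

Abstract—**In the area-based model of sheet metal nesting, Herrmann and Delalio showed that their linear-time heuristic exceeds the optimal cost by less than the (positive) cost of one unsheared sheet. This paper replaces their four-case proof with one chain of two inequalities. The same chain bounds the error by the cost of the area that the heuristic leaves unused. The cost identity behind the proof also shortens the proof that the problem is NP-complete.**

Keywords—**Sheet metal nesting, Heuristics, Worst-case analysis, NP-completeness.**

## I. Introduction

A punch press cuts parts from metal sheets. An order that runs alone needs its own machine setup and its own sheets, sheared to size. Orders that call for the same material and thickness can instead share a setup and a supply of standard, unsheared sheets.

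*Definition 1:* A *nest* is a set of orders punched together from unsheared sheets after a single setup.

Choosing the nest is difficult because the shop pays for the last sheet in full, however little of it is used. Herrmann and Delalio [1] proved that the problem is NP-complete and proposed a heuristic called Simple. Their main theorem states that Simple misses the optimal cost by less than the cost of one unsheared sheet. We will give a shorter proof of this theorem that relies on no outside result.

The closest earlier work is [1], which builds on the cost models of [2] and contains the only published proof that we know. The model, the heuristic, and the idea of charging fractional sheets to obtain a lower bound all come from that work. Weighing each job's penalty against its share of a common resource is also familiar from scheduling and bin packing with rejection [3, 4]. Our last step is an instance of a standard principle: a minimizer of an approximate objective is nearly optimal for the true one (see Geoffrion [5]). The contribution here is to arrange these ingredients so that one calculation compares the heuristic with every solution, empty or not.

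Section II describes the setting, and Section III formulates the problem. Section IV states the heuristic and proves its error bound. Section V concludes, and the Appendix treats NP-completeness.

## II. Dynamic Nesting

*Definition 2:* Under *dynamic nesting*, the shop chooses new nests in each period from that period's orders.

Orders that cannot share sheets do not interact, so we consider one group of compatible orders. As in [1], the number of sheets in a nest is its total part area divided by the usable area of a sheet, rounded up. All results below concern this model, which ignores the shapes of the parts.

## III. Problem Formulation

### A. Notation

Let $G$ be a finite, nonempty group of orders. Order $j$ has total area $O_j>0$ and costs $F_j\ge 0$ if it runs alone. An unsheared sheet has usable area $A>0$ and costs $R>0$ to buy and load. Setting up a nest costs $S\ge 0$.

A solution is a vector $X\in\{0,1\}^G$, where $X_j=1$ means that order $j$ is nested. Write $Y=\max_{j\in G}X_j$. The problem is to minimize

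$$C(X)=\sum_{j\in G}F_j(1-X_j)+R\left\lceil\frac{\sum_{j\in G}O_jX_j}{A}\right\rceil+SY. \tag{1}$$

### B. Linear Cost and Waste

The *waste* $w(X)$ is the amount by which the ceiling in (1) exceeds its argument. It is the unused fraction of the last sheet, and $0\le w(X)<1$. Let

$$T_j=\frac{O_j}{A}R-F_j .$$

Collecting the coefficients of each $X_j$ in (1) gives

$$C(X)=\sum_{j\in G}F_j+\Big(SY+\sum_{j\in G}T_jX_j\Big)+R\,w(X). \tag{2}$$

## IV. The Simple Heuristic

This section states the heuristic of [1], proves its error bound, and compares the proof with the original.

### A. Description

Simple has three steps:

1. Compute $T_j$ for every $j\in G$.
2. Set $W=\{j:T_j<0\}$ and $\Delta=S+\sum_{j\in W}T_j$.
3. Nest exactly the orders in $W$ if $\Delta<0$, and nest no order otherwise.

The version in [1] also tests whether $W$ is empty. That test is redundant, because an empty $W$ gives $\Delta=S\ge0$. Thus, the output $X^o$ has $Y^o=1$ exactly when $\Delta<0$. Moreover, $X^o_j=Y^o$ for $j\in W$, and $X^o_j=0$ for $j\notin W$.

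*Theorem 1:* For every instance of the problem in Section III and every solution $X$, the output $X^o$ of Simple satisfies

$$C(X^o)-C(X)\le R\,\big(w(X^o)-w(X)\big)<R .$$

In particular, $C(X^o)-C(X^*)<R$ for an optimal solution $X^*$.

*Proof:* We have

$$SY+\sum_{j\in G}T_jX_j\;\ge\;\Delta\, Y\;\ge\;\Delta\, Y^o\;=\;SY^o+\sum_{j\in G}T_jX^o_j . \tag{3}$$

The first inequality holds because $0\le X_j\le Y$ gives $T_jX_j\ge T_jY$ on $W$ and $T_jX_j\ge0$ off $W$. The second holds because $Y^o=1$ exactly when $\Delta<0$. The equality holds because $X^o_j$ equals $Y^o$ on $W$ and $0$ off $W$.

By (2) and (3), $C(X^o)-C(X)\le R\,(w(X^o)-w(X))$. This is less than $R$ because both wastes lie in $[0,1)$. ∎

When $A$ and all $O_j$ are integers, the waste is a multiple of $1/A$, so Theorem 1 bounds the error by $R(1-1/A)$. This value is attained for every integer $A\ge2$. Take $S=0$ and two orders with

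$$O_1=1,\quad F_1=R,\qquad O_2=A-1,\quad F_2=R(1-1/A).$$

Then $T_1<0=T_2$, so Simple nests only the first order and pays $R+F_2$. Nesting both orders costs $R$.

### B. Comparison with the Earlier Proof

The proof in [1] splits each area into whole sheets and a remainder. It then works with a lower bound, equal to $\sum_jF_j+\Delta$ in our notation, that is guaranteed only for nonempty nests. The empty nest therefore needs separate attention, both as the heuristic's output and as the optimum. Four cases result:

- $W$ is empty.
- $W$ is nonempty and $\Delta\ge0$.
- $\Delta<0$ and the optimal nest is nonempty.
- $\Delta<0$ and the optimal nest is empty.

Keeping the factor $Y$ in (3) makes the lower bound valid for all solutions, and these cases disappear. The proof does not split the areas, and it uses no property of an optimal solution.

Herrmann and Delalio also observe that Simple solves the linear programming relaxation, appealing to the integrality of its extreme points. That relaxation minimizes (2) without the waste term, subject to $0\le X_j\le Y\le1$. Our proof does not assume their observation. Since (3) needs only these constraints on $X$ and $Y$, it proves the observation as well.

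## V. Conclusions

In the area-based model, the cost of a solution is a linear function of $X$ and $Y$ plus the cost of its waste. Simple minimizes the linear part exactly, and the waste is less than one sheet. These two facts give the error bound of [1] at full strength. They also show that a solution can improve on Simple only by wasting less area.

## Appendix

This section uses (2) to prove the other theorem of [1]. There, the costs arise from shop data as

$$F_j=N_j^0(c_j^0+t_j^0D)+u^0D,\qquad R=c^1+t^1D,\qquad S=u^1D .$$

Here $N_j^0$ is the number of sheared sheets for order $j$, and $D$ is the labor rate. The letters $c$, $t$, and $u$ denote material cost per sheet, loading time per sheet, and machine setup time. Superscript 0 refers to an order that runs alone, and superscript 1 refers to the nest.

NESTING. Instance: A group of orders with integer areas and nonnegative rational shop data such that $R>0$, and a rational budget $K$, all written in binary.

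Question: Does some solution $X$ have $C(X)\le K$?

*Theorem 2:* NESTING is NP-complete, even if all setup and loading times are zero, and even if instead all material costs are zero.

*Proof:* The problem is in NP because (1) can be evaluated in polynomial time. We reduce from the following NP-complete problem [6, Problem SP13].

SUBSET SUM. Instance: Positive integers $d_1,\dots,d_n$ and $b$, with $n\ge1$.

Question: Is $\sum_{j\in I}d_j=b$ for some $I\subseteq\{1,\dots,n\}$?

As in the reduction from PARTITION in [1], we add one large order that fills part of a sheet. Put $d_0=d_1+\dots+d_n$, $G=\{0,\dots,n\}$, $A=R=d_0+b$, $S=0$, and $K=2d_0$. Let $O_j=F_j=d_j$ for all $j\in G$, except that $F_0=d_0+1$. Then $T_0=-1$ and every other $T_j$ is zero, so (2) becomes

$$C(X)=K+(1-X_0)+R\,w(X).$$

Hence $C(X)\le K$ if and only if $X_0=1$ and the nested area is a multiple of $A$. When $X_0=1$, that area is $d_0+\sum_{j\ge1}d_jX_j$, which lies strictly between $0$ and $2A$. It is therefore a multiple of $A$ if and only if $\sum_{j\ge1}d_jX_j=b$. Thus, the two instances have the same answer.

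To obtain these costs from shop data, let each order be one part on one sheared sheet, and set $u^0=u^1=0$ and $D=1$. Then $F_j=c_j^0+t_j^0$, $R=c^1+t^1$, and $S=0$. We may assign the required values entirely to the material costs or entirely to the loading times, which gives the two restricted versions. The construction takes polynomial time. ∎
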